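\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{remark}{\par\textit{Remark: }}{\par}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fp}{\mathbb{F}_p}

\begin{document}

\title{Interaction Increases the Capacity of Private Information Retrieval from Colluding Databases with Eavesdroppers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private information retrieval with colluding databases and eavesdroppers (T-EPIR), a user downloads one of $K\ge2$ files replicated at $N$ databases. Any $T$ databases must learn nothing about which file is wanted, and an eavesdropper on any $E<N$ links must learn nothing about the files. The capacity is known when all queries are sent at once. We determine it when queries may depend on earlier answers and, as usual, only the download is charged. For $E<T$ the multiround capacity is
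\[
C=\frac{1-\frac EN\left(\frac TN\right)^{K-1}}{1+\frac TN+\dots+\left(\frac TN\right)^{K-1}},
\]
and for $E\ge T$ it is $C=1-\frac EN$. The least common randomness that the databases need is $\frac{E}{NC}$ times the file size. Both limits are approached together by two rounds with vanishing error, and by three rounds with zero error. Privacy and secrecy are perfect in both cases. Whenever $1\le E<T<N$, the value $C$ is strictly larger than the single-round capacity. We prove that this gain requires nonlinear answers, and also an upload after the first round that grows at least linearly with the file size. The schemes that approach $C$ use an exponentially large upload, while a linear upload suffices for each fixed rate below $C$.
\end{abstract}

\section{Introduction}
A user who fetches a record from a remote database normally discloses which record it is. Private information retrieval (PIR) avoids this disclosure by spreading the request over several copies of the database~\cite{chor}. Symmetric PIR (SPIR) also keeps the other records from the user, with the help of randomness shared by the databases~\cite{gertner}.

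For long files, efficiency is measured by the number of desired bits per downloaded bit, and the best such rate is the capacity. Sun and Jafar found the capacities of PIR~\cite{sjpir} and SPIR~\cite{sjspir}. They also solved the problem in which any $T$ of the $N$ databases may collude (TPIR). With $K$ files and $\tau=T/N$, its capacity is $C_{\rm TPIR}=(1+\tau+\dots+\tau^{K-1})^{-1}$~\cite{sjtpir}.

Wang and Skoglund~\cite{ws1,ws2} added an eavesdropper who reads the queries and answers on any $E$ links and must learn nothing about the files. They called the problem T-EPIR. Put $\mu=E/N$. For $E\ge T$ they showed that the capacity is $1-\mu$. For $E<T$ they gave an inner bound and the outer bound
\begin{equation}\label{eq:ws}
R\le\frac{1-\mu\tau^{K-1}}{1+\tau+\dots+\tau^{K-1}},
\end{equation}
together with a lower bound on the shared randomness~\cite{ws2}. Wang, Sun and Skoglund~\cite{wss} then proved that \eqref{eq:ws} is not tight in general, and that the capacity for $E<T$ is
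\begin{equation}\label{eq:C1}
C_1=\frac{1-\mu}{1+\sigma+\dots+\sigma^{K-1}},\qquad \sigma=\frac{T-E}{N-E}.
\end{equation}
Other eavesdropping models are studied in~\cite{bu,clk}.

These results assume that the user sends all queries at once. Sun and Jafar~\cite{sjmulti} asked whether it helps to choose queries after seeing earlier answers. They showed that neither interaction nor nonlinear coding raises the capacity of TPIR, although a scheme using both can save storage. Interaction does raise the capacity against Byzantine databases, because it lets the user find the ones that lie~\cite{ylkbyz}. To our knowledge, no capacity gain was known for replicated databases when all adversaries are passive.

In this work we determine the multiround capacity of T-EPIR, and the least shared randomness, for all $N$, $K$, $T$ and $E$. For $E<T$ the capacity is exactly the right side of \eqref{eq:ws}. Thus the bound of~\cite{ws2}, which one round cannot reach when $K\ge2$ and $1\le E<T<N$, is the true limit of interactive retrieval. For these parameters we also show that linear schemes cannot exceed $C_1$ in any number of rounds. Interaction and nonlinearity each give no gain alone, but they give one together.

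The scheme starts from the observation that the right side of \eqref{eq:ws} equals
\[
\frac ET\,(1-\tau)+\Big(1-\frac ET\Big)C_{\rm TPIR}.
\]
This is the rate of time sharing between the SPIR scheme of~\cite{ws1}, of rate $1-\tau$, and the TPIR scheme of~\cite{sjtpir}, which has no protection from the eavesdropper. The SPIR answers are masked by $T$ units of key, of which the eavesdropper sees only $E$. The other $T-E$ units are just enough to encrypt the TPIR answers. The difficulty is that the user sees the key only mixed with unknown interference. Our second query therefore lists, for every possible database content, a pad that would be correct for that content. Decoy entries prevent colluding databases from telling which contents agree with what the user has already decoded. The decoys use the principle of visual secret sharing~\cite{ns}, studied more generally as bounded indistinguishability~\cite{bivw}: two families of subsets can look alike on every $T$ coordinates although only one contains the full set. Our converse proofs adapt the recursions of~\cite{ws2,wss} and the round-by-round expansion of~\cite{sjmulti}.

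\section{Model}
\subsection{Notation}
We write $[m:n]=\{m,\dots,n\}$ and $X_{\calN}=(X_n)_{n\in\calN}$. The relation $\sim$ means equality in distribution. Vectors are rows, and logarithms are to base two. The symbols $\tau$, $\mu$ and $\sigma$ keep the meanings given above.

\subsection{Problem Description}
Throughout, $K\ge2$, $1\le T\le N$ and $0\le E<N$. All random variables take finitely many values.

\noindent{\bf Replicated databases:}
Each of $N$ databases (nodes) stores the independent files $W_1,\dots,W_K$. Each file is uniformly distributed and has entropy $L$.

\noindent{\bf Common randomness:}
The nodes share a random variable $S$ that is not given to the user or the eavesdropper. The user has private randomness $\calU$. The files, $S$ and $\calU$ are independent. We write $X=(W_{[1:K]},S)$.

\noindent{\bf User queries and database answers:}
The user wants $W_k$ and communicates in $\Gamma$ rounds. In round $\gamma$, node $n$ receives a query $Q_n^{[k]}(\gamma)$, which is a function of $k$, $\calU$ and all answers of earlier rounds. It returns an answer $A_n^{[k]}(\gamma)$, which is a function of $X$ and the queries it has received so far. Queries and answers may be empty. Let $Q_n^{[k]}$ and $A_n^{[k]}$ be the complete sequences on link $n$, and let $\Pi_n^{[k]}=(Q_n^{[k]},A_n^{[k]})$ be its transcript. The user estimates $W_k$ from $\calU$ and all answers. The largest error probability over $k$ is $P_e$.

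\noindent{\bf Multiround T-EPIR:}
Two constraints must hold exactly, for every $k$.
\begin{itemize}
\item \emph{User-privacy:} for every set $\calT$ of at most $T$ nodes,
\begin{equation}\label{eq:up}
(\Pi_{\calT}^{[k]},X)\sim(\Pi_{\calT}^{[1]},X).
\end{equation}
\item \emph{System-privacy:} for every set $\calE$ of at most $E$ nodes,
\begin{equation}\label{eq:sp}
I(W_{[1:K]};\Pi_{\calE}^{[k]})=0.
\end{equation}
\end{itemize}
For $\Gamma=1$ these are the constraints of~\cite{ws2,wss}. (The ``rounds'' in the scheme of~\cite{ws2} are not adaptive, and together they form one round in our sense.)

\begin{definition}
The download of a scheme is $D=\max_k\sum_{n=1}^NH(A_n^{[k]})$. Its rate is $L/D$ and its secrecy rate is $H(S)/L$. A pair $(R,\rho)$ with $R>0$ is achievable if there is a sequence of schemes with $L\to\infty$, $P_e\to0$, $\liminf L/D\ge R$ and $\limsup H(S)/L\le\rho$. The number of rounds may grow along the sequence unless we say otherwise.
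\end{definition}

\begin{definition}
The feedback of a scheme is the entropy of all queries sent after the first round, maximized over $k$. We denote it by $\Delta$. A scheme is linear if $X$ is a uniform vector over a finite field, with the files and $S$ as subvectors, and every answer is $X$ times a matrix determined by the queries that the node has received. The queries of a linear scheme may depend on earlier answers in any way.
\end{definition}

\section{Main Result}\label{sec:main}

\begin{theorem}[Multiround Capacity]\label{thm:main}
Let
\[
C=\begin{cases}
\dfrac{1-\mu\tau^{K-1}}{1+\tau+\dots+\tau^{K-1}}, & \mu<\tau,\\[2ex]
1-\mu, & \mu\ge\tau.
\end{cases}
\]
A pair $(R,\rho)$ with $R>0$ is achievable if and only if $R\le C$ and $\rho\ge\mu/C$. Every such pair is achievable with two rounds. It is also achievable with three rounds and $P_e=0$.
\end{theorem}

\begin{remark}
The outer bound is proved in Section~\ref{sec:outer}. In three special cases it is met by known single-round schemes with zero error.
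\begin{itemize}
\item Case 1 ($E\ge T$): rate $1-\mu$ is achieved with secrecy rate $E/(N-E)$ \cite{ws1}, \cite[Theorem 1]{ws2}.
\item Case 2 ($E=0$): rate $C_{\rm TPIR}$ is achieved without common randomness~\cite{sjtpir}.
\item Case 3 ($T=N$): rate $(N-E)/(NK)$ is achieved with secrecy rate $KE/(N-E)$ \cite[Section III]{ws2}.
\end{itemize}
The remaining case is $1\le E<T<N$, and Section~\ref{sec:inner} gives the scheme for it. We do not know whether, in this case, two rounds reach $(C,\mu/C)$ with zero error.
\end{remark}

\begin{theorem}[What the Gain Requires]\label{thm:need}
Let $1\le E<T<N$, let $C_1$ be given by \eqref{eq:C1}, and put $L'=(1-P_e)L-1$. Then $C_1<C$. For any number of rounds,
\begin{enumerate}
\item every linear scheme has $D\ge L'/C_1$;
\item every scheme has $D\ge(L'-3\Delta)/C_1$.
\end{enumerate}
Hence any rate above $C_1$ requires nonlinear answers and $\Delta=\Omega(L)$. Conversely, each fixed rate below $C$ is achievable with zero error and a total upload of $O(L)$ bits.
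\end{theorem}

\begin{remark}
Table~\ref{tab:rates} compares the rates for the five examples of~\cite{ws2}. Interaction also lowers the randomness needed for retrieval to be possible at all. One round requires $\rho\ge\mu/C_1$~\cite{wss}. So for $\mu/C\le\rho<\mu/C_1$, the capacity is zero with one round and $C$ with two.

The gain concerns the download only. By Theorem~\ref{thm:need}, it cannot be obtained with an upload that is negligible compared with the file size. The constant in our $O(L)$ upload is very large and depends on the gap to capacity.
\end{remark}

\begin{table}[ht]
\centering
\caption{Rates with one round and with interaction.}\label{tab:rates}
\begin{tabular}{|c|c|c|c|}
\hline
$(N,K,T,E)$ & Scheme of~\cite{ws2} & Single-round capacity $C_1$ & Multiround capacity $C$\\
\hline
$(3,2,2,1)$ & $13/30$ & $4/9$ & $7/15$\\
$(4,2,2,1)$ & $13/24$ & $9/16$ & $7/12$\\
$(4,2,3,1)$ & $25/56$ & $9/20$ & $13/28$\\
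$(4,2,3,2)$ & $9/28$ & $1/3$ & $5/14$\\
$(3,3,2,1)$ & $62/171$ & $8/21$ & $23/57$\\
\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:main} extends to some patterns that are not thresholds. Let \eqref{eq:up} be required for the sets in a family $\mathfrak T$ that covers all nodes. Let \eqref{eq:sp} be required for the sets in a nonempty family $\mathfrak E$ that does not contain $[1:N]$. As in~\cite{ylkpattern,clk}, weight the nodes by probability vectors $\pi$, and put
\begin{equation}\label{eq:pattern}
\tau=\min_\pi\max_{\calT\in\mathfrak T}\sum_{n\in\calT}\pi_n,\qquad
\mu=\min_\pi\max_{\calE\in\mathfrak E}\sum_{n\in\calE}\pi_n .
\end{equation}

\begin{corollary}[Patterns with a Common Optimal Weighting]\label{cor:pattern}
With $\tau$ and $\mu$ as in \eqref{eq:pattern}, the outer bound of Theorem~\ref{thm:main} holds for all such $\mathfrak T$ and $\mathfrak E$. If one vector $\pi$ attains both minima, the whole theorem holds.
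\end{corollary}

\begin{remark}
The hypothesis holds if one transitive group of permutations of the nodes preserves both families, since averaging over the group shows that the uniform vector is optimal. PIR with both kinds of pattern was posed as an open problem in~\cite{clk}. The corollary solves its multiround version under this hypothesis.
\end{remark}

\section{Outer Bounds}\label{sec:outer}
Put $L'=(1-P_e)L-1$. For $j\in[0:K]$, $k\in[1:K]$ and $\calN\subseteq[1:N]$, define
\[
D_j^k=H(A_{[1:N]}^{[k]}\mid\calU,W_{[1:j]}),\qquad
F_j^k(\calN)=I(X;\Pi_{\calN}^{[k]}\mid W_{[1:j]}).
\]

\begin{lemma}\label{lem:basic}
Every scheme has the following properties.
\begin{enumerate}
\item[(a)] For each $j$ and $k$ there are $h_1,\dots,h_N\ge0$ with sum $D_j^k$ such that, for all $\calN$,
\[
\sum_{n\in\calN}h_n\le F_j^k(\calN)\le D_j^k .
\]
\item[(b)] $D_0^k\le D$ and $D_{k-1}^k\ge L'+D_k^k$.
\item[(c)] If $\calT$ satisfies \eqref{eq:up}, then $F_j^k(\calT)$ does not depend on $k$. If $\calE$ satisfies \eqref{eq:sp}, then $F_j^k(\calE)$ does not depend on $j$ and is at most $H(S)$.
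\end{enumerate}
\end{lemma}

\begin{proof}
(a) We omit the superscript $[k]$. All transcripts are functions of $(\calU,A_{[1:N]})$, and $\calU$ is independent of $X$. Hence
\[
F_j^k(\calN)\le I(X;A_{[1:N]}\mid\calU,W_{[1:j]})\le D_j^k.
\]
Order the answers by round, and within a round by node. Let
\[
h_n=\sum_{\gamma}H\big(A_n(\gamma)\,\big|\,\calU,W_{[1:j]},\text{all answers before }A_n(\gamma)\big).
\]
These numbers sum to $D_j^k$ by the chain rule. Now list the items of $\Pi_\calN$ round by round, with the queries of a round before its answers. Expand $F_j^k(\calN)$ along this list and drop the nonnegative terms that belong to queries. The answer $A_n(\gamma)$ is determined by $X$ and the earlier items, so its term equals
\[
H\big(A_n(\gamma)\mid W_{[1:j]},\text{earlier items of }\Pi_\calN\big).
\]
The earlier items are functions of $\calU$ and the answers before $A_n(\gamma)$. This term is therefore at least the corresponding summand of $h_n$.

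(b) The first claim is subadditivity. For the second, Fano's inequality gives
\[
D_{k-1}^k-D_k^k=L-H(W_k\mid A_{[1:N]}^{[k]},\calU,W_{[1:k-1]})\ge L'.
\]

(c) The first claim is immediate from \eqref{eq:up}. By \eqref{eq:sp}, $F_0^k(\calE)-F_j^k(\calE)=I(W_{[1:j]};\Pi_\calE^{[k]})=0$. Finally, $F_K^k(\calE)=I(S;\Pi_\calE^{[k]}\mid W_{[1:K]})\le H(S)$.
\end{proof}

\subsection{Arbitrary Schemes}\label{sec:arb}
For any nonnegative numbers $h_n$, some colluding set carries at least a fraction $\tau$ of their sum, and some tapped set carries at least a fraction $\mu$. For thresholds, take the $T$ or $E$ largest numbers. For patterns, this is the definition \eqref{eq:pattern}. We use nothing else about the sets.

Relabel the files so that $D_0^1\le D_0^k$ for all $k$. For $k<K$ and a suitable colluding set $\calT$, parts (a) and (c) of Lemma~\ref{lem:basic} give
\begin{equation}\label{eq:stepT}
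D_k^k\ge F_k^k(\calT)=F_k^{k+1}(\calT)\ge\tau D_k^{k+1}.
\end{equation}
For any $k$ and a suitable tapped set $\calE$, they give
\begin{equation}\label{eq:stepE}
\min\{D_k^k,H(S)\}\ge F_k^k(\calE)=F_0^k(\calE)\ge\mu D_0^k\ge\mu D_0^1 .
\end{equation}
Apply part (b) and \eqref{eq:stepT} alternately, and finish with \eqref{eq:stepE} for $k=K$. We obtain
\[
D_0^1\ge(1+\tau+\dots+\tau^{K-1})L'+\tau^{K-1}\mu D_0^1 .
\]
Part (b) and \eqref{eq:stepE} for $k=1$ also give $D_0^1\ge L'+\mu D_0^1$. We use the first inequality when $\mu<\tau$ and the second otherwise. In both cases $D_0^1\ge L'/C$, so
\[
D\ge L'/C,\qquad H(S)\ge\mu L'/C.
\]
Since $L'/L\to1$, this proves the outer bounds in Theorem~\ref{thm:main} and Corollary~\ref{cor:pattern}.

\subsection{Linear Schemes and Schemes with Little Feedback}
We now prove Theorem~\ref{thm:need}, except for its last sentence, which is proved in Section~\ref{sec:inner}. The single-round bound of~\cite{wss} rests on submodularity. We show that submodularity survives in the two classes of the theorem.

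Put $\delta=0$ for a linear scheme, and $\delta=\Delta$ otherwise. We construct submodular functions $f_j^k$ on the subsets of $[1:N]$, with $f_j^k(\emptyset)=0$, such that
\begin{align}
f_j^k(\calN)\le D_j^k&\le f_j^k([1:N])+\delta &&\text{for all }\calN,\label{eq:p1}\\
|f_j^k(\calT)-f_j^{k'}(\calT)|&\le\delta &&\text{for }|\calT|\le T,\label{eq:p2}\\
|f_j^k(\calE)-f_0^1(\calE)|&\le\delta &&\text{for }|\calE|=E.\label{eq:p3}
\end{align}

\noindent{\bf Linear schemes:}
Let the field be $\Fq$. Collect all columns of the answer matrices used by the nodes in $\calN$, and delete the rows that multiply $W_{[1:j]}$. Let $f_j^k(\calN)$ be $\log q$ times the expected rank of the result. This function is monotone and submodular.

Fix $\calU$, $W_{[1:j]}$ and a possible sequence of answers. These fix all queries and all matrices. By induction on the rounds, the values of $X$ that produce this sequence are exactly the solutions of the resulting linear equations. The conditional probability of the sequence is thus $q^{-\mathrm{rank}}$. Hence $f_j^k([1:N])=D_j^k$, which gives \eqref{eq:p1}. User-privacy gives \eqref{eq:p2}.

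Suppose that, for a transcript $\Pi_\calE^{[k]}$ of positive probability, deleting the rows of all files lowers the rank. Then some combination of the columns vanishes on the rows of $S$ but is not zero. This transcript determines a nonzero linear function of the files, contrary to \eqref{eq:sp}. So $f_j^k(\calE)$ does not depend on $j$. Since $E<T$, it does not depend on $k$ either, and \eqref{eq:p3} follows.

\noindent{\bf General schemes:}
Let $\Phi$ consist of all queries after the first round when $W_k$ is wanted, and put
\[
f_j^k(\calN)=H(A_\calN^{[k]}\mid\calU,\Phi,W_{[1:j]}).
\]
This is submodular, and \eqref{eq:p1} holds because $H(\Phi)\le\Delta$. All queries are functions of $(\calU,\Phi)$, so
\begin{align*}
F_j^k(\calN)&\ge H(A_\calN^{[k]}\mid Q_\calN^{[k]},W_{[1:j]})\ge f_j^k(\calN),\\
F_j^k(\calN)&\le I(X;\Phi,A_\calN^{[k]}\mid\calU,W_{[1:j]})\le f_j^k(\calN)+\Delta .
\end{align*}
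Now \eqref{eq:p2} and \eqref{eq:p3} follow from Lemma~\ref{lem:basic}(c).

\noindent{\bf The recursion:}
Let $\bar f_j^k(s)$ be the average of $f_j^k$ over the sets of size $s$. Averaging the submodular inequalities shows that $\bar f_j^k$ is concave in $s$. Put $e=\bar f_0^1(E)$. Since $T=\sigma N+(1-\sigma)E$, for $k<K$ we have
\begin{align*}
D_k^k\ge\bar f_k^{k+1}(T)-\delta
&\ge\sigma\bar f_k^{k+1}(N)+(1-\sigma)\bar f_k^{k+1}(E)-\delta\\
&\ge\sigma D_k^{k+1}+(1-\sigma)e-2\delta .
\end{align*}
Also $D_K^K\ge e-\delta$. With Lemma~\ref{lem:basic}(b), these inequalities give
\[
D_0^1-e\ge(1+\sigma+\dots+\sigma^{K-1})(L'-2\delta).
\]
Concavity and \eqref{eq:p1} give $e\ge\mu(D_0^1-\delta)$. Therefore $D\ge D_0^1\ge(L'-3\delta)/C_1$, which proves both bounds.

\noindent{\bf Strictness:}
We have $\tau=\mu+(1-\mu)\sigma$ with $0<\mu<1$ and $0<\sigma<1$. The function $s\mapsto s^{1-K}$ is strictly convex, so $\tau^{1-K}-\mu<(1-\mu)\sigma^{1-K}$. Hence
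\[
\frac{1-\tau}{C}=1-\frac{\tau-\mu}{\tau^{1-K}-\mu}<1-\sigma^K=\frac{1-\tau}{C_1},
\]
that is, $C_1<C$.

\section{Inner Bound when $1\le E<T<N$}\label{sec:inner}
We explain the idea on the smallest example, and then give the general scheme with its proof. Put $J=\frac{N^K-T^K}{N-T}$. We use the following result without change.

\begin{lemma}[\cite{sjtpir}]\label{lem:sj}
Let each of $K$ files consist of $N^K$ symbols of a sufficiently large field $\Fq$. There is a single-round retrieval scheme with zero error and no common randomness in which every node returns $J$ symbols. Its queries are independent of the files, and the joint distribution of the queries to any $T$ nodes does not depend on the desired index.
\end{lemma}

\subsection{Example: $N=3$ databases, $K=2$ files, $T=2$ colluding databases, $E=1$ eavesdropped database}
Let $q$ be a large prime. Split each file into a head $V_k$ of $5$ symbols and a tail of $9$ symbols. The nodes share uniform vectors $Z_1,Z_2\in\Fq^5$.

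For every possible value $w=(w_1,w_2)$ of $V=(V_1,V_2)$, the user draws fresh uniform $r_1,r_2\in\Fq^5$ and forms the shares
\[
x_1(w)=r_1+r_2,\qquad x_2(w)=r_1+2r_2,\qquad x_3(w)=r_1+3r_2+w_k .
\]
Node $n$ receives the table $x_n(\cdot)$ and returns $a_n=x_n(V)+Z_1+nZ_2$. The user decodes $V_k=a_1-2a_2+a_3$. At this point the eavesdropper knows nothing about $Z_2$.

Suppose that the user could use $Z_2$ to give each node $n$ a secret pad $c_n\in\Fq^5$. The tail could then be retrieved by Lemma~\ref{lem:sj}, with $5$ encrypted symbols from each node. The rate would be $14/30$, which exceeds $C_1=4/9$.

A first attempt is to solve, for each $w$, the equations
\begin{equation}\label{eq:ex}
y_1+ny_2=a_n-x_n(w),\qquad n=1,2,3,
\end{equation}
and to send node $n$ the table $b_n(w)=c_n-y_2$. At $w=V$ the solution is $(Z_1,Z_2)$, so the node recovers $c_n=b_n(V)+Z_2$. But \eqref{eq:ex} is solvable only when $w_k=V_k$. Two colluding nodes can solve their own two equations and check their entries $b_n(w)$. If the check succeeds only when $w_k=V_k$, they learn $k$.

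We therefore give each $w$ a row of many cells, each with its own shares, and mark some of them. In a marked cell, only the nodes in a set $\calA$ hold shares, and only their equations are solved. Table~\ref{tab:marks} gives the numbers of marked cells. Nodes $1$ and $2$ see only $\calA\cap\{1,2\}$. In both kinds of row they find $\{1,2\}$ once, $\{1\}$ twice, $\{2\}$ twice and $\emptyset$ four times. The same holds for the other pairs. A row with $w_k\ne V_k$ needs no cell with $\calA=\{1,2,3\}$, so every required system of equations is solvable.

\begin{table}[ht]
\centering
\caption{Number of marked cells in a row, by the set $\calA$.}\label{tab:marks}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $\{1,2,3\}$ & each pair & each singleton & $\emptyset$\\
\hline
$w_k=V_k$ & 1 & 0 & 2 & 2\\
$w_k\ne V_k$ & 0 & 1 & 1 & 3\\
\hline
\end{tabular}
\end{table}

The nodes choose their cell in row $V$ by a shared random index. That cell must be the one with $\calA=\{1,2,3\}$, and the user arranges this by downloading a short tag of the chosen cell. The two lines of Table~\ref{tab:marks} count the zero sets of the polynomials over $\mathbb F_3$ of degree less than $2$, and of the monic polynomials of degree $2$. This description extends to all parameters.

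\subsection{For arbitrary $N$, $K$, $T$ and $E$}
We first give the three-round scheme with zero error. Its middle round is rarely used, and removing it will give the two-round scheme.

\noindent{\bf Files and codes:}
Let $u=EJ$ and $v=(T-E)J$, so that
\[
Tu=E(u+v)=ETJ .
\]
Let $q\ge NTJ$ be a prime power large enough for Lemma~\ref{lem:sj}. File $W_k$ consists of a head $V_k\in\Fq^{(N-T)u}$ and a tail of $(T-E)N^K$ symbols. Put $V=(V_1,\dots,V_K)$.

Let $[\bfG_1\cdots\bfG_N\ \bfM_1\cdots\bfM_N]$ generate an MDS code of length $N(u+v)$ and dimension $Tu$. Each $\bfG_n$ has $u$ columns and each $\bfM_n$ has $v$ columns. For a uniform $y\in\Fq^{Tu}$, the MDS property gives:
\begin{itemize}
\item[(M1)] $(y\bfG_n)_{n\in\calN}$ is uniform if $|\calN|\le T$;
\item[(M2)] $\big((y\bfG_n)_{n\in\calE_1},(y\bfM_n)_{n\in\calE_2}\big)$ is uniform if $|\calE_1|,|\calE_2|\le E$.
\end{itemize}
Put $\bfG=[\bfG_1\cdots\bfG_N]$. Every vector of $\Fq^{Nu}$ can be written uniquely as $r\bfG+(\mathbf0,m)$ with $r\in\Fq^{Tu}$ and $m\in\Fq^{(N-T)u}$. When $r$ is uniform, we call this vector a \emph{sharing} of $m$, and we call its $N$ blocks of length $u$ the \emph{shares}. By (M1), any $T$ shares are jointly uniform.

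\noindent{\bf Cells and tags:}
Fix a prime $p\ge N$ and distinct points $\alpha_1,\dots,\alpha_N\in\Fp$. Let $\Lambda$ be a set of $\lambda>p$ \emph{tags} that contains $\Fp$. A \emph{cell} is a pair $(w,i)$, where the row $w=(w_1,\dots,w_K)$ is a possible value of $V$ and the column $i$ lies in $[1:\lambda^N]$.

The common randomness is $S=(Z,\xi)$, uniform on $\Fq^{Tu}\times[1:\lambda^N]$. We call $(V,\xi)$ the \emph{true cell}. The nodes know it and the user does not.

To retrieve $W_k$, the user makes the following independent choices. For each row $w$, it draws a uniform bijection $i\mapsto t(w,i)$ from the columns to $\Lambda^N$. For each cell, it draws a sharing $x(w,i)$ of $w_k$. It also draws uniform pads $c_1,\dots,c_N\in\Fq^v$. Write $t^*=t(V,\xi)$ and $x^*=x(V,\xi)$.

\noindent{\it Round 1:}
Node $n$ receives the tag $t_n(w,i)$ of every cell, and the share $x_n(w,i)$ of every cell with $t_n(w,i)\notin\Fp$. It returns $t_n^*$. If $t_n^*\notin\Fp$, it also returns
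\begin{equation}\label{eq:a}
a_n=x_n^*+Z\bfG_n .
\end{equation}

\noindent{\it Round 2 (repair):}
Each node $n$ with $t_n^*\in\Fp$ receives $x_n(w,i)$ for all cells with $t_n(w,i)=t_n^*$, and returns \eqref{eq:a}.

The user now has $a=x^*+Z\bfG$. This vector has the form $r\bfG+(\mathbf0,V_k)$, so the user learns $V_k$.

\noindent{\it Round 3:}
Define injections $\phi_n:\Fp\to\Lambda$ as follows. If $t_n^*\in\Fp$, let $\phi_n(\beta)=t_n^*+\beta$. Otherwise let $\phi_n(0)=t_n^*$, and $\phi_n(\beta)=\beta$ for $\beta\ne0$. In both cases $\phi_n(0)=t_n^*$, and
\begin{equation}\label{eq:sent}
\text{node $n$ holds its share of a cell with $n$th tag $\phi_n(\beta)$ if and only if $\beta=0$.}
\end{equation}
Let $\calP_0$ be the set of polynomials over $\Fp$ of degree less than $T$, including zero. Let $\calP_1$ be the set of monic polynomials of degree $T$. In row $w$, the user \emph{marks} the cells whose tag vectors are
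\[
\big(\phi_1(g(\alpha_1)),\dots,\phi_N(g(\alpha_N))\big),\qquad
g\in\begin{cases}\calP_0,& w_k=V_k,\\ \calP_1,& w_k\ne V_k.\end{cases}
\]
For a marked cell $(w,i)$ with polynomial $g$, put
\[
\calA=\{n:g(\alpha_n)=0\}=\{n:t_n(w,i)=t_n^*\}.
\]
The user draws a \emph{trial key} $y\in\Fq^{Tu}$ uniformly from the solutions of
\begin{equation}\label{eq:trial}
y\bfG_n=a_n-x_n(w,i),\qquad n\in\calA,
\end{equation}
and sets
\begin{equation}\label{eq:b}
b_n(w,i)=c_n-y\bfM_n,\qquad n\in\calA .
\end{equation}
The system \eqref{eq:trial} is solvable. If $g\ne0$, then $|\calA|\le T$ and (M1) applies. If $g=0$, then $w_k=V_k$, so $a-x(w,i)$ lies in the row space of $\bfG$ and the solution is unique. All entries $b_n(w,i)$ not defined by \eqref{eq:b} are drawn uniformly from $\Fq^v$. All these draws use independent randomness.

The user also prepares queries for $T-E$ independent copies of the scheme of Lemma~\ref{lem:sj}, applied to the tails. We call them the \emph{tail queries}. Let $Y_n\in\Fq^v$ be the response that they prescribe for node $n$. Node $n$ receives its tail queries and the table $b_n(\cdot,\cdot)$, and returns
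\begin{equation}\label{eq:last}
b_n(V,\xi)+Z\bfM_n+Y_n .
\end{equation}

\noindent{\bf Decodability:}
The true cell is marked, with $g=0$, and its trial key is $Z$. So \eqref{eq:last} equals $c_n+Y_n$. The user removes the pads and decodes the tail of $W_k$. Together with $V_k$, this gives $W_k$ with zero error.

Both privacy proofs use the next lemma. In it, we label a cell by its row and its tag vector, which is possible because each tag vector occurs once per row. The \emph{content} of a cell is the pair $(x,b)$.

\begin{lemma}\label{lem:cells}
Fix $k$ and condition on $X$, $t^*$, $x^*$ and $c=(c_1,\dots,c_N)$.
\begin{enumerate}
\item[(a)] The bijections of the rows are independent and uniform, subject only to $t(V,\xi)=t^*$.
\item[(b)] The contents attached to the labels other than $(V,t^*)$ are independent of one another and of the bijections.
\item[(c)] In every marked cell other than the true cell, the trial key is uniform on $\Fq^{Tu}$.
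\end{enumerate}
\end{lemma}

\begin{proof}
The conditioning fixes $a$ and the maps $\phi_n$, and it restricts the bijections only through $t(V,\xi)=t^*$. Every other cell is filled using its own randomness, by a rule that depends on its label and the fixed quantities but not on its column. This proves (a) and (b).

For (c), suppose first that $g\ne0$. The right side of \eqref{eq:trial} is uniform, because at most $T$ shares occur. A uniform preimage of a uniform vector under a surjective linear map is uniform. If $g=0$, write $x^*=r^*\bfG+(\mathbf0,V_k)$ and $x(w,i)=r\bfG+(\mathbf0,V_k)$. Then $y=r^*+Z-r$, which is uniform because $r$ is.
\end{proof}

\noindent{\bf User-privacy:}
Let $|\calT|=T$. We prove the stronger statement that the distribution of $(t^*,\Pi_\calT^{[k]})$ given $X$ does not depend on $k$. The \emph{view} of a cell consists of its tags $t_\calT$, those shares that were sent to nodes of $\calT$, and its entries $b_\calT$. The transcript $\Pi_\calT^{[k]}$ is a fixed function of $X$, the array of all views, and the tail queries to $\calT$. The tail queries are independent of $X$, $t^*$ and the array, and Lemma~\ref{lem:sj} applies to them. It remains to study the array jointly with $t^*$.

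Condition as in Lemma~\ref{lem:cells}. Consider a cell other than the true cell, with $t_\calT=s$.
\begin{itemize}
\item If the cell is unmarked, its visible shares and its entries $b_\calT$ are jointly uniform. Which shares are visible depends only on $s$ and $t^*_\calT$.
\item If the cell is marked, put $\calA'=\calA\cap\calT=\{n\in\calT:s_n=t_n^*\}$. By \eqref{eq:sent}, the visible shares are exactly those in $\calA'$. By Lemma~\ref{lem:cells}(c),
\[
(x_n,b_n)_{n\in\calA'}=(a_n-y\bfG_n,\ c_n-y\bfM_n)_{n\in\calA'}
\]
with $y$ uniform. The entries $b_n$ for $n\in\calT\setminus\calA'$ are independent and uniform.
\end{itemize}
So the distribution of the view is determined by $s$, by whether the cell is marked, and by $(t_\calT^*,a_\calT,c_\calT)$. It does not otherwise depend on the row, on $k$, or on the polynomial $g$.

Next we count. For each $s\in\Lambda^\calT$, every row has $\lambda^{N-T}$ cells with $t_\calT=s$. By interpolation, evaluation at the points $(\alpha_n)_{n\in\calT}$ is a bijection from $\calP_0$ to $\Fp^\calT$, and also from $\calP_1$ to $\Fp^\calT$. Hence exactly one of these cells is marked if $s\in\prod_{n\in\calT}\phi_n(\Fp)$, and none is marked otherwise. This count is the same whether or not $w_k=V_k$.

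By Lemma~\ref{lem:cells}(a) and (b), the rows of the array are independent. Each row $w\ne V$ is a uniformly shuffled list of independent views, and we have just shown that the multiset of their distributions does not depend on $k$. Row $V$ is described in the same way, except that its marked cell with $s=t^*_\calT$ is the true cell. That cell is held in column $\xi$ and has the view
\[
\big(t_\calT^*,\ x_\calT^*,\ (c_n-Z\bfM_n)_{n\in\calT}\big).
\]
In view of \eqref{eq:a}, the conditional distribution of the whole array is therefore a function of $(X,t^*,x_\calT^*,c_\calT)$, and this function is the same for every $k$. Given $X$, the triple $(t^*,x_\calT^*,c_\calT)$ is uniform for every $k$. This proves the statement, and hence \eqref{eq:up}.

\noindent{\bf System-privacy:}
We again prove more than is required. Let the eavesdropper tap a set $\calE_1$ in rounds 1 and 2 and a set $\calE_2$ in round 3, each of size at most $E$. Also give it all tags of all cells, the vector $t^*$, and all tail queries.

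This extra information is independent of the files. Indeed, the tags and tail queries are drawn independently of $X$. Given them and the files, $t^*=t(V,\xi)$ is uniform on $\Lambda^N$, because $\xi$ is uniform and each row is a bijection.

Now condition on the files and the extra information. This fixes $\xi$, the responses $Y_n$, and the positions of all remaining symbols that the eavesdropper sees. These positions depend on the extra information only. The vectors $Z$, $x^*$ and $c$ remain independent with their original distributions. We claim that the remaining symbols are jointly uniform.

The true cell and the answers contribute
\[
(x_n^*,\ x_n^*+Z\bfG_n)_{n\in\calE_1},\qquad (c_n-Z\bfM_n,\ c_n+Y_n)_{n\in\calE_2}.
\]
This is an invertible affine image of $\big(x^*_{\calE_1},(Z\bfG_n)_{n\in\calE_1},(Z\bfM_n)_{n\in\calE_2},c_{\calE_2}\big)$, which is uniform by (M1) and (M2).

Condition further on $Z$, $x^*$ and $c$. By Lemma~\ref{lem:cells}(b), the other cells are independent. An unmarked cell shows at most $E$ shares and some independent uniform entries, so what it shows is uniform. By \eqref{eq:sent}, a marked cell shows
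\[
(a_n-y\bfG_n)_{n\in\calA\cap\calE_1},\qquad(c_n-y\bfM_n)_{n\in\calA\cap\calE_2},
\]
and some independent uniform entries. This is uniform by Lemma~\ref{lem:cells}(c) and (M2). The claim follows. Thus the eavesdropper's observation has the same distribution for all values of the files, and $\calE_1=\calE_2$ gives \eqref{eq:sp}.

\noindent{\bf Two rounds:}
If no coordinate of $t^*$ lies in $\Fp$, the repair round is empty and can be skipped. Otherwise, let the user send a stop symbol to all nodes and declare an error. The result is a two-round scheme with $P_e\le Np/\lambda$. Its transcript on any set of links is a function of $t^*$ and the three-round transcript on those links. Both privacy statements were proved with $t^*$ revealed, so both remain exact. The two-round scheme is secure even if the eavesdropper taps different sets of $E$ links in the two rounds.

\noindent{\bf The achievable rate:}
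Each node returns one tag and at most $u+v=TJ$ field symbols. Allowing one bit per node for the stop event, both schemes have
\begin{align*}
L&=\big((N-T)EJ+(T-E)N^K\big)\log q=(TN^K-ET^K)\log q,\\
D&\le NTJ\log q+N(1+\log\lambda),\\
H(S)&=ETJ\log q+N\log\lambda .
\end{align*}
Take $\lambda=p+\lceil\log q\rceil$ and let $q\to\infty$. Then $Np/\lambda\to0$ and $\log\lambda=o(\log q)$. Since $J=N^{K-1}(1+\tau+\dots+\tau^{K-1})$,
\[
\liminf\frac LD\ge\frac{TN^K-ET^K}{NTJ}=C,\qquad
\frac{H(S)}{L}\to\frac{ETJ}{TN^K-ET^K}=\frac\mu C .
\]
This completes the proof of Theorem~\ref{thm:main}.

\noindent{\bf Upload:}
The tables have $q^{K(N-T)u}\lambda^N$ cells, so along this sequence the upload is exponential in $L$. For a fixed $R<C$, choose one $q$ for which the three-round scheme has rate above $R$. Split longer files into blocks and run independent copies of this scheme in parallel. Zero error and both privacy constraints are preserved, the rate stays above $R$, and the upload is proportional to $L$. This completes the proof of Theorem~\ref{thm:need}.

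\noindent{\bf Patterns:}
It remains to prove the inner bound of Corollary~\ref{cor:pattern}. The numbers in \eqref{eq:pattern} are optimal values of rational linear programs. The vectors that attain both form a nonempty rational polytope, so one of them, $\pi$, is rational. Choose an integer $N'$ such that all $N'\pi_n$ are integers, and let node $n$ play the part of $N'\pi_n$ virtual nodes. A colluding set controls at most $T'=N'\tau$ virtual nodes, and a tapped set exposes at most $E'=N'\mu$ of them. Theorem~\ref{thm:main} with parameters $(N',K,T',E')$ gives the required schemes.

\end{document}
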